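# A quadratically convergent smoothing Newton method for monotone variational inequalities under a local error bound and a pointwise expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Qi, Sun and Zhou for box constrained variational inequalities converges superlinearly when the reformulated equation is semismooth and all its generalized Jacobians at the solution are nonsingular. We give a smoothing Newton method, for an arbitrary closed convex set, that needs neither hypothesis. The mapping is either continuously differentiable, or locally Lipschitz, monotone and of polynomial growth on the whole space. For solvable monotone problems the whole sequence converges to a solution. The convergence is Q-superlinear if, at this one point, a local error bound holds and the projection and the mapping are directionally differentiable. It is Q-quadratic if, moreover, the directional expansions have second order remainders (for a differentiable mapping, a Lipschitz derivative suffices). The solution may be nonisolated and degenerate, and all but finitely many iterations use a single singular value decomposition. The same rates hold at isolated solutions of continuously differentiable block $P_0$ problems. The method uses exact Gaussian smoothing, which has a closed form for boxes. For smooth monotone problems on semidefinite cones, a closed form smoothing function gives the quadratic rate under the error bound.

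**Key words.** variational inequalities – smoothing Newton method – local error bound – directional differentiability – quadratic convergence

## 1. Introduction

Let $X=X_1\times\cdots\times X_m\subseteq\Re^n$, where the sets $X_i\subseteq\Re^{n_i}$ are nonempty, closed and convex. We study the variational inequality of finding $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.\tag{1}$$

The choice $m=1$ allows any closed convex set. The choice $m=n$ gives box constraints and includes the nonlinear complementarity problem (NCP). Let $\Pi$ be the Euclidean projection onto $X$, and let $S$ be the solution set of Robinson's normal equation [24]

$$E(x):=F(\Pi(x))+x-\Pi(x)=0.\tag{2}$$

The solutions of (1) are the points of $\Pi(S)$.

We call $F$ a *block $P_0$-function* on $X$ if for any distinct $y,y'\in X$ there is a block $i$ with $y_i\ne y_i'$ and $(y_i-y_i')^T(F_i(y)-F_i(y'))\ge0$. Monotone mappings have this property, and for $m=n$ it is the usual $P_0$ property. The following assumption is in force throughout.

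**Assumption 1.** *One of the following holds.*

*(a) $F$ is continuously differentiable on an open set containing $X$ and is a block $P_0$-function on $X$.*

*(b) $F$ is locally Lipschitz, monotone and of polynomial growth on $\Re^n$.*

Let $\rho$ be the standard normal density on $\Re^n$. For a continuous mapping $\Phi$ of polynomial growth put

$$\Phi^\sharp(u,x):=\int\Phi(x+us)\rho(s)\,ds,\qquad u\ge0 .$$

Let $p:=\Pi^\sharp$. Let $\tilde F(u,y):=F(y)$ in case (a) and $\tilde F:=F^\sharp$ in case (b). We approximate $E$ by

$$G(u,x):=\tilde F(u,p(u,x))+x-p(u,x).\tag{3}$$

For a box, $p$ is the Gabriel–Moré smoothing function [10] of the normal density and is expressed by the error function. In case (a), $F$ and $F'$ are evaluated only on $X$.

Qi, Sun and Zhou [22] treated case (a) for a box by applying a modified Newton method to a system of the form $(u,G(u,x))=0$. They proved that accumulation points are solutions. They also proved superlinear (quadratic) convergence when the system is semismooth (strongly semismooth) at an accumulation point and all its generalized Jacobians there are nonsingular; see [22, Theorems 8 and 10]. Nonsingularity forces the solution to be isolated.

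We replace nonsingularity at $x^*\in S$ by the local error bound

$$\operatorname{dist}(x,S)\le\kappa\|E(x)\|\quad\text{for some }\kappa>0\text{ and all }x\text{ near }x^*.\tag{4}$$

We replace semismoothness by the following condition, in which $y^*:=\Pi(x^*)$.

**Assumption 2.** *$\Pi$ is directionally differentiable at $x^*$, and $F$ is directionally differentiable at $y^*$.*

We say that Assumption 2 holds *with order* $\theta\in(0,1]$ if, in addition,

$$\Pi(x^*+h)=y^*+\Pi'(x^*;h)+O(\|h\|^{1+\theta})$$

and $F$ satisfies

- $\|F'(y)-F'(y^*)\|=O(\|y-y^*\|^\theta)$ in case (a);
- $F(y^*+h)=F(y^*)+F'(y^*;h)+O(\|h\|^{1+\theta})$ in case (b).

Unlike semismoothness, these conditions do not restrict the derivatives of the nonsmooth mappings at neighbouring points.

Our main result is Theorem 3. Suppose that $F$ is monotone on $X$ and $S\neq\emptyset$, or that $S$ has an isolated point. Then the iterates converge to some $x^*\in S$. If (4) and Assumption 2 hold at $x^*$, the convergence is Q-superlinear, and it has Q-order $1+\theta$ when Assumption 2 holds with order $\theta$. The method does not use $\kappa$ or $\theta$. From some iteration on, each step needs one evaluation of $E$, $G$ and $G'$ and one singular value decomposition.

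Several parts of the theory in [22] have been extended before. Regularization gives bounded iterates for $P_0$ problems with a nonempty bounded solution set [19, 26]. A proximal safeguard gives convergence of the whole sequence for solvable monotone NCPs [25]. Smoothing for general convex sets, in particular by convolution, was developed in [21, 27] within the semismooth framework. Hien and Chua [13] use barrier smoothing on general convex sets. Their fast local rate assumes uniformly invertible Newton matrices and a condition that makes $\Pi$ strictly differentiable at the solution.

For nonisolated solutions, the closest results known to us are the following.

- Dan, Yamashita and Fukushima [5] obtain superlinear convergence for smooth monotone NCPs without uniqueness or nondegeneracy by identifying index sets.
- Piecewise smooth systems are treated in [9] under an error bound for each piece, and degenerate polyhedral projection is treated in [6].
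- Fischer [8] and Lee and Wright [16] work under error bounds with general constraints. They differentiate $F$ and solve, exactly or approximately, a linearized variational inequality at each step.
- The error bound analysis of semismooth Newton methods in [14] uses strict complementarity.

Newton's method can fail for general Lipschitz equations [15], and some form of semismoothness is the standard remedy, also for generalized equations [11]. Qi [20] showed that Broyden's method can converge superlinearly without strong differentiability, in an example where Newton's method diverges. We know of no earlier result that gives a Q-quadratic rate with one matrix factorization per step under (4) and a pointwise expansion.

The proof has three ingredients. First, the smoothing parameter equals the residual, whereas in [22] it is driven by the squared residual. At this scale the smoothed Jacobian is determined by function values, so semismoothness is not needed. Second, for monotone $F$ the limiting Jacobians have a common kernel, on which $E'(x^*;\cdot)$ vanishes. Third, we discard the singular components of the Newton step that are too long. Lemma 7 shows that this is harmless if either the old or the new iterate is close to the limit.

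Section 2 collects preliminary facts, and Sect. 3 studies $G$ near a solution. The algorithm is stated in Sect. 4. Its global convergence is proved in Sect. 5 and its rate in Sect. 6. Sections 7 and 8 contain examples and conclusions.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Subscripts $u,x,h$ denote partial derivatives, and a prime denotes the full Jacobian. On vectors and block diagonal matrices, the subscript $i$ refers to the $i$th block unless stated otherwise. The letter $c$ denotes constants that may change from line to line.

## 2. Some preliminaries

The mapping $\Phi^\sharp$ is smooth for $u>0$, and differentiation of the kernel gives

$$\Phi^\sharp_x=\frac1u\int\Phi(x+us)s^T\rho(s)\,ds,\qquad \Phi^\sharp_u=\frac1u\int\Phi(x+us)(\|s\|^2-n)\rho(s)\,ds.\tag{5}$$

If $\Phi$ is Lipschitz, then also $\Phi_x^\sharp=\int\Phi'(x+us)\rho(s)\,ds$. If $\Phi$ is locally Lipschitz and of polynomial growth, there is $\nu\ge2$ such that

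$$\|\Phi(x+h)-\Phi(x)\|\le c(\|h\|+\|h\|^\nu)\tag{6}$$

for all $h$ and all $x$ in a given bounded set.

Let $L$ be the subspace parallel to the affine hull of $X$. Let $\mathcal C$ be the set of symmetric block diagonal matrices $C$ with $0\preceq C\preceq I$ and range in $L$. This set is convex and compact and contains $0$.

**Lemma 1.** *For $u>0$ we have $p(u,x)\in X$, $p_x(u,x)\in\mathcal C$ and $\|p(u,x)-\Pi(x)\|\le\sqrt n\,u$. The block $p_i$ depends only on $(u,x_i)$. Moreover, $G(u,x)-E(x)=O(u)$ as $u\downarrow0$, uniformly on bounded sets.*

*Proof.* The projection acts blockwise, takes values in $X$, is nonexpansive, and is the gradient of a convex function. Hence $\Pi'\in\mathcal C$ almost everywhere, and the statements on $p$ follow by averaging. The last statement follows from the local Lipschitz continuity of $F$ and, in case (b), from (6). □

**Lemma 2.** *Let $M$ be the Jacobian of $\tilde F(u,\cdot)$ at a point of $X$, where $u>0$. Then $\det((M+\varepsilon I)C+I-C)>0$ for all $C\in\mathcal C$ and $\varepsilon>0$.*

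*Proof.* In both cases $\tilde F(u,\cdot)$ is a block $P_0$-function on $X$. Hence for each nonzero $v\in L$ there is a block with $v_i\ne0$ and $v_i^T(Mv)_i\ge0$. At relative interior points this follows from difference quotients, and at other points by continuity.

Suppose that the matrix in the lemma annihilates $d$, and put $v=Cd$. If $v\neq0$, such a block gives

$$0=v_i^T(Mv)_i+\varepsilon\|v_i\|^2+d_i^TC_i(I-C_i)d_i>0,$$

which is impossible. So $v=0$, and then $d=0$. Thus the determinant has no zero on the convex set $\mathcal C$, and it equals $1$ at $C=0$. □

For a fixed $\bar y\in X$ and $\varepsilon>0$, define

$$E^\varepsilon(x):=E(x)+\varepsilon(\Pi(x)-\bar y),\qquad G^\varepsilon(x):=G(\varepsilon^2,x)+\varepsilon(p(\varepsilon^2,x)-\bar y).$$

By Lemma 1, uniformly on bounded sets,

$$G^\varepsilon-E^\varepsilon=O(\varepsilon^2),\qquad E^\varepsilon-E=O(\varepsilon).\tag{7}$$

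The next two lemmas adapt known arguments for regularized $P_0$ problems [7, 23, 26].

**Lemma 3.** *$G^\varepsilon$ is a diffeomorphism of $\Re^n$. In particular, each set $\{x:\|G^\varepsilon(x)\|\le\delta\}$ is compact and connected.*

*Proof.* The Jacobian is nonsingular by Lemma 2. By the global inverse function theorem [18], it suffices to show that $\|G^\varepsilon(x)\|\to\infty$ as $\|x\|\to\infty$.

Suppose that $\|x^k\|\to\infty$ while $G^\varepsilon(x^k)$ is bounded. Put $u=\varepsilon^2$ and $y^k=p(u,x^k)$. By (3), $\{y^k\}$ is unbounded. Passing to a subsequence, we may assume that $\|y_i^k\|\to\infty$ for $i$ in a nonempty set $\mathcal I$ and that the other blocks are bounded.

Obtain $\tilde x^k$ from $x^k$ by setting the blocks in $\mathcal I$ to zero. Then $\tilde y^k:=p(u,\tilde x^k)$ is bounded, and $v^k:=y^k-\tilde y^k$ vanishes outside $\mathcal I$. So for some $i\in\mathcal I$ and infinitely many $k$,

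$$(v_i^k)^T\big(\tilde F_i(u,y^k)-\tilde F_i(u,\tilde y^k)\big)\ge0 .$$

Integrating $p_x$ along a segment gives $v_i^k=C^k_ix_i^k$ with $C^k\in\mathcal C$. Hence $(v_i^k)^T(x_i^k-v_i^k)\ge0$, and

$$(v_i^k)^T\big(G_i^\varepsilon(x^k)-G_i^\varepsilon(\tilde x^k)\big)\ge\varepsilon\|v_i^k\|^2 .$$

The second factor on the left is bounded because $\tilde x_i^k=0$. This contradicts $\|v_i^k\|\to\infty$. □

**Lemma 4.** *Let $U$ be a bounded open set with $S\cap U\ne\emptyset$ and $S\cap\partial U=\emptyset$. Put $\delta:=\frac13\min_{\partial U}\|E\|$. Then*

*(i) $\{x:\|G^\varepsilon(x)\|\le2\delta\}\subseteq U$ for all small $\varepsilon>0$;*

*(ii) $\emptyset\ne E^{-1}(q)\subseteq U$ whenever $\|q\|\le\delta$.*

*Proof.* By (7), for small $\varepsilon$ the connected set in (i) contains a point of $S\cap U$ and misses $\partial U$. This proves (i).

Any $x$ with $\|E(x)\|\le\delta$ belongs to that set for small $\varepsilon$, and hence to $U$. Finally, the points $(G^\varepsilon)^{-1}(q)$ lie in $U$ for small $\varepsilon$, and each of their cluster points as $\varepsilon\downarrow0$ solves $E(x)=q$. □

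**Lemma 5.** *If $F$ is monotone on $X$ and $\hat y$ solves (1), then for all $x$,*

$$\|\Pi(x)-\hat y\|\le\|\bar y-\hat y\|+\|E^\varepsilon(x)\|/\varepsilon .$$

*Proof.* With $y=\Pi(x)$ we have

$$E(x)^T(y-\hat y)=(F(y)-F(\hat y))^T(y-\hat y)+F(\hat y)^T(y-\hat y)+(x-y)^T(y-\hat y)\ge0 .$$

Substitute $E(x)=E^\varepsilon(x)+\varepsilon(\bar y-\hat y)-\varepsilon(y-\hat y)$ and apply the Cauchy–Schwarz inequality. □

## 3. Properties of the smoothing at a solution

In this section $x^*\in S$ and Assumption 2 holds at $x^*$. We write $\omega(u)$ for any quantity that is $o(1)$ as $u\downarrow0$, and is $O(u^\theta)$ if Assumption 2 holds with order $\theta$. All estimates are uniform for $\eta$ in bounded subsets of $\Re^n$.

Put

$$Q:=\Pi'(x^*;\cdot),\qquad A:=F'(y^*;\cdot),\qquad P(h):=A(Q(h))+h-Q(h).$$

These mappings are Lipschitz and positively homogeneous. The analogue of $G$ for $P$ is

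$$\hat G(u,h):=A^\sharp(u,Q^\sharp(u,h))+h-Q^\sharp(u,h).$$

**Lemma 6.** *We have*

$$G(u,x^*+u\eta)=u\hat G(1,\eta)+u\,\omega(u),\qquad G'(u,x^*+u\eta)=\hat G'(1,\eta)+\omega(u),$$

*and $E(x^*+u\eta)=uP(\eta)+u\,\omega(u)$.*

*Proof.* Let $(\Phi,\bar x,T)$ be $(\Pi,x^*,Q)$ or, in case (b), $(F,y^*,A)$. The quotients

$$T^u(h):=\frac{\Phi(\bar x+uh)-\Phi(\bar x)}{u},\qquad 0<u\le1,$$

are uniformly Lipschitz on bounded sets, so they converge to $T$ locally uniformly. By (6), $\|T^u(h)\|\le c(1+\|h\|^\nu)$. In the case of order $\theta$, the remainder of the expansion of $\Phi$ is at most $c(\|h\|^{1+\theta}+\|h\|^\nu)$ for all $h$, so that $\|T^u(h)-T(h)\|\le cu^\theta(1+\|h\|^\nu)$. In either case,

$$\int\|T^u(\eta+s)-T(\eta+s)\|(1+\|s\|^2)\rho(s)\,ds=\omega(u).$$

The two weights in (5) have integral zero. It follows that

$$\frac{\Phi^\sharp(u,\bar x+u\eta)-\Phi(\bar x)}u=T^\sharp(1,\eta)+\omega(u),\qquad(\Phi^\sharp)'(u,\bar x+u\eta)=(T^\sharp)'(1,\eta)+\omega(u).\tag{8}$$

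In case (a), $A$ is linear and $A^\sharp(u,h)=F'(y^*)h$. Then (8) holds for $\tilde F$ at $y^*$ by the assumptions on $F'$.

By (8), $p(u,x^*+u\eta)=y^*+u\zeta$ with $\zeta=Q^\sharp(1,\eta)+\omega(u)$. Apply (8) to $\tilde F$ with $\zeta$ in place of $\eta$. The first two claims follow from the chain rule, the smoothness of $A^\sharp$, and $F(y^*)+x^*-y^*=0$. The third follows by composing the expansions of $\Pi$ and $F$. □

The limiting Jacobian is

$$\hat J(\eta):=\hat G_h(1,\eta)=M(\eta)C(\eta)+I-C(\eta),$$

where

$$C(\eta)=\int Q'(\eta+s)\rho(s)\,ds,\qquad M(\eta)=\int A'(Q^\sharp(1,\eta)+s)\rho(s)\,ds .$$

As a locally uniform limit of difference quotients of $\Pi$, the mapping $Q$ acts blockwise, has values in $L$, and is a nonexpansive gradient of a convex function. So $Q'\in\mathcal C$ almost everywhere, and $C(\eta)\in\mathcal C$. For $C=C(\eta)$ we have

$$C(I-C)d=0\quad\Longrightarrow\quad Q'(\cdot)d=Cd\ \text{ almost everywhere}.\tag{9}$$

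Indeed, let $v=Cd$ and $w=d-v$. Then $(I-C)v=0$ and $Cw=0$. The nonnegative functions $v^T(I-Q')v$ and $w^TQ'w$ thus have integral zero against a positive density. Hence $Q'v=v$ and $Q'w=0$ almost everywhere.

**Proposition 1.** *If $F$ is monotone on $X$, then the kernel of $\hat J(\eta)$ does not depend on $\eta$, and $P$ vanishes on it.*

*Proof.* Let $\hat J(\eta)d=0$. Write $C=C(\eta)$, $M=M(\eta)$ and $v=Cd\in L$. Then

$$0=v^T\hat J(\eta)d=v^TMv+d^TC(I-C)d .$$

Both terms are nonnegative, so both vanish. By (9), $Q'd=v$ almost everywhere. Since $Q$ is Lipschitz and $Q(0)=0$,

$$Q(d)=v,\qquad C(\eta')d=v\quad\text{for all }\eta'.\tag{10}$$

We claim that

$$A(y+tv)=A(y)+tA(v)\quad\text{for all }y\in\Re^n,\ t\in\Re.\tag{11}$$

In case (a) this is linearity. In case (b), $A$ is monotone, so $A'+A'^T\succeq0$ almost everywhere. Then $v^TMv=0$ gives $(A'+A'^T)v=0$ almost everywhere.

Fix $u>0$ and put $\phi=A^\sharp(u,\cdot)$ and $g=v^T\phi$. Then $\nabla g=\phi'^Tv=-\phi'v$ and $v^T\nabla g=0$. Thus $g$, and with it $\nabla g$, is invariant under translations along $v$. Consequently

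$$\phi(y+tv)=\phi(y)-t\nabla g(y).$$

Since $\phi$ is Lipschitz, $\phi(y+tv)-\phi(tv)$ is bounded in $t$. This forces $\nabla g(y)=\nabla g(0)$. Hence $\phi(y+tv)=\phi(y)+t(\phi(v)-\phi(0))$, and letting $u\downarrow0$ proves (11).

By (11), $M(\eta')v=A(v)$ for all $\eta'$. With (10) we obtain

$$\hat J(\eta')d=A(v)+d-v=P(d)\quad\text{for all }\eta'.$$

The choice $\eta'=\eta$ shows that this common value is zero. □

**Proposition 2.** *In case (a), suppose that $x^*$ is isolated in $S$ and (4) holds. Then $\hat J(\eta)$ is nonsingular for every $\eta$.*

*Proof.* We first show that $P$ is onto. On a small ball about $x^*$ we have $\|x-x^*\|\le\kappa\|E(x)\|$. Given $q$, Lemma 4(ii) provides, for small $t>0$, a point $x(t)$ in this ball with $E(x(t))=tq$. The vectors $(x(t)-x^*)/t$ are bounded, and by Lemma 6 any cluster point $h$ satisfies $P(h)=q$.

Let $f(B):=\det(I+(F'(y^*)-I)B)$. Letting $\varepsilon\downarrow0$ in Lemma 2 gives $f\ge0$ on $\mathcal C$. Suppose that $f(C)=0$ for $C=C(\eta)$.

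Let $\mathcal W$ be the space of symmetric block diagonal matrices whose range lies in that of $C(I-C)$. On this range the eigenvalues of $C$ lie in $(0,1)$. Hence $C+B\in\mathcal C$ for all small $B\in\mathcal W$.

Choose a basis $B^1,\dots,B^l$ of $\mathcal W$ consisting of rank one matrices. The polynomial $t\mapsto f(C+\sum_jt_jB^j)$ is affine in each variable separately. Its value at $0$ is therefore the mean of its values at the vertices of a small cube centred at $0$. These values are nonnegative, so they all vanish, and the polynomial is identically zero. Thus $f=0$ on $C+\mathcal W$.

By (9), $Q'\in C+\mathcal W$ almost everywhere. Hence $\det P'=f(Q')=0$ almost everywhere. By the area formula, $P(\Re^n)$ has measure zero, which contradicts surjectivity. □

Define

$$J(u,x):=G_x(u,x),\qquad b(u,x):=G(u,x)-uG_u(u,x).$$

The two estimates in the next theorem take the place of semismoothness and nonsingularity, respectively.

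**Theorem 1.** *Let Assumption 1 hold, and let Assumption 2 hold at $x^*\in S$. Suppose that $F$ is monotone on $X$, or that $x^*$ is isolated in $S$ and satisfies (4). Fix $K>0$, and evaluate $J$ and $b$ at $(u,x^*+h)$. Then, uniformly for $\|h\|\le Ku$ and $\|\xi\|\le Ku$,*

$$\|b-Jh\|=u\,\omega(u),\tag{12}$$

$$\|E(x^*+\xi)\|\le c\|J\xi\|+u\,\omega(u).\tag{13}$$

*Proof.* Put $\eta=h/u$. The mapping $\hat G$ is positively homogeneous in $(u,h)$, so Euler's identity gives $\hat G(1,\eta)=\hat G_u(1,\eta)+\hat J(\eta)\eta$. Together with Lemma 6, this proves (12).

By Propositions 1 and 2, the matrices $\hat J(\eta)$ have a common kernel $\mathcal N$ on which $P$ vanishes. They depend continuously on $\eta$. By compactness, $\operatorname{dist}(\xi,\mathcal N)\le c\|\hat J(\eta)\xi\|$ for all $\xi$ and $\|\eta\|\le K$. Since $P$ is Lipschitz, $\|P(\xi)\|\le c\|\hat J(\eta)\xi\|$. Finally, Lemma 6 gives $E(x^*+\xi)=P(\xi)+u\,\omega(u)$ and $J=\hat J(\eta)+\omega(u)$. This proves (13). □

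## 4. A smoothing Newton method

The Newton equation for $(u,G(u,x))=0$ reduces to $Js=-b$, as in the predictor step of non-interior path following [3]. Here $J$ may be singular or nearly so, and we truncate the solution.

Let $J=\sum_{j=1}^n\sigma_ja_jv_j^T$ be a singular value decomposition, with orthonormal bases $\{a_j\}$ and $\{v_j\}$. For $R>0$ define

$$s(J,b,R):=-\sum_{j:\ |a_j^Tb|<\sigma_jR}\frac{a_j^Tb}{\sigma_j}\,v_j.\tag{14}$$

Any such decomposition may be used. Generalized inverses and truncated decompositions are classical tools [1, 12]. In (14) a component is discarded according to its length, and no threshold is imposed on $\sigma_j$ itself.

**Lemma 7.** *The vector $s=s(J,b,R)$ satisfies $\|s\|\le\sqrt n\,R$. For every $h$ with $\min\{\|h\|,\|h+s\|\}\le R/2$,*

$$\|J(h+s)\|\le\|b-Jh\|.$$

*Proof.* The first claim is clear. Put $\Delta=b-Jh$, so that $a_j^Tb=\sigma_jv_j^Th+a_j^T\Delta$. If the index $j$ is kept in (14), then $\sigma_jv_j^T(h+s)=-a_j^T\Delta$.

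If $j$ is discarded, then $v_j^T(h+s)=v_j^Th$, and this number has modulus at most $R/2$. Hence

$$\sigma_jR\le|a_j^Tb|\le\sigma_jR/2+|a_j^T\Delta|,$$

which gives $\sigma_j|v_j^T(h+s)|\le\sigma_jR/2\le|a_j^T\Delta|$. Squaring and summing over $j$ completes the proof. □

Let $\gamma:=1/(4\sqrt n)$. Let $\lambda_0,\lambda_1,\dots$ be a sequence of positive integers in which every positive integer occurs infinitely often, for instance $1,1,2,1,2,3,\dots$

**Algorithm 1.**

*Step 0.* Choose $x^0\in\Re^n$. Set $k:=0$ and $\ell:=0$.

*Step 1.* Set $u_k:=\|E(x^k)\|$. If $u_k=0$, stop. Otherwise set $R_k:=\lambda_\ell u_k$.

*Step 2.* Compute $s^k:=s(J(u_k,x^k),b(u_k,x^k),R_k)$.

*Step 3.* If $\|E(x^k+s^k)\|\le\gamma u_k$, set $x^{k+1}:=x^k+s^k$ and go to Step 5.

*Step 4 (restoration).* Increase $\ell$ by one. Set $\tau_k:=\gamma u_k/\lambda_\ell$, $\bar y:=\Pi(x^k)$ and $w^0:=x^k$. For $j=1,2,\dots$, put $\varepsilon=2^{-j}$ and do the following. Starting from $w^{j-1}$, apply Newton's method to $G^\varepsilon$, with an Armijo line search on $\|G^\varepsilon\|^2$, until a point $w^j$ with $\|G^\varepsilon(w^j)\|\le\varepsilon^2$ is reached. If

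$$\|E(w^j)\|\le\tau_k\quad\text{and}\quad\|E^\varepsilon(w^j)\|\le\varepsilon\tau_k,\tag{15}$$

set $x^{k+1}:=w^j$ and go to Step 5.

*Step 5.* Increase $k$ by one and return to Step 1.

*Remark 1.* (i) If $J$ is nonsingular and $\|J^{-1}b\|<R_k$, then $s^k=-J^{-1}b$, and solving one linear system suffices.

(ii) The number $\lambda_\ell$ is a guess for the ratio of the error to the residual. We shall show that a sufficiently large guess cannot fail infinitely often, and that any guess which stops failing yields the full rate.

(iii) Step 4 is a regularization method of the type in [19, 26], centred at the current point. Combining fast steps with a Fejér monotone safeguard is a known device; see [25, 30].

## 5. Global convergence

Each Newton run in Step 4 is finite. Indeed, by Lemma 3 its iterates stay in a compact set, on which the Newton directions are bounded. The derivative of $\|G^\varepsilon\|^2$ along such a direction is $-2\|G^\varepsilon\|^2$. As long as $\|G^\varepsilon\|>\varepsilon^2$, uniform continuity of the gradient bounds the Armijo step sizes away from zero, so $\|G^\varepsilon\|$ decreases geometrically.

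The tests in Steps 3 and 4 give

$$u_{k+1}\le\gamma u_k,\qquad R_{k+1}\le\gamma R_k,\qquad\sum_{j\ge k}R_j\le2R_k,\tag{16}$$

and

$$R_{k+1}\le\gamma u_k\quad\text{if iteration $k$ uses Step 4}.\tag{17}$$

If the algorithm stops in Step 1, it has found a solution. Statements about limits below refer to the case in which it does not stop.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Either some restoration does not terminate, in which case $\|w^j\|\to\infty$, or $E(x^k)\to0$ and every accumulation point of $\{x^k\}$ lies in $S$.*

*(ii) If $S$ is nonempty and bounded, every restoration terminates and $\{x^k\}$ is bounded. If $S$ has an isolated point $x^*$, then $S=\{x^*\}$ and $x^k\to x^*$.*

*(iii) If $F$ is monotone on $X$ and $S\ne\emptyset$, every restoration terminates and $\{x^k\}$ converges to a point of $S$.*

*Proof.* (i) Along a bounded subsequence of $\{w^j\}$, (7) gives $E^\varepsilon(w^j)=O(\varepsilon^2)$ and $E(w^j)=O(\varepsilon)$. So (15) would eventually hold. The rest follows from (16).

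(ii) Apply Lemma 4 to an open ball containing $S$. Its first part bounds $\{w^j\}$, so each restoration terminates by (i). Its second part bounds $\{x^k\}$. If $x^*$ is isolated, apply Lemma 4(ii) to arbitrarily small balls about $x^*$.

(iii) Consider one restoration. Fix $\hat x\in S$, and put $\hat y=\Pi(\hat x)$ and $\alpha=\|\bar y-\hat y\|$. By Lemma 5 and the identity

$$x=\Pi(x)-F(\Pi(x))+E^\varepsilon(x)-\varepsilon(\Pi(x)-\bar y),$$

the sets $\{x:\|E^\varepsilon(x)\|\le(\alpha+3)\varepsilon\}$, $0<\varepsilon\le1$, lie in one open ball $U$. This ball contains $\hat x$, because $\|E^\varepsilon(\hat x)\|=\alpha\varepsilon$.

For small $\varepsilon$, (7) gives $\|G^\varepsilon-E^\varepsilon\|\le\varepsilon$ on the closure of $U$. The connected set $\{x:\|G^\varepsilon(x)\|\le(\alpha+1)\varepsilon\}$ then contains $\hat x$ and misses $\partial U$, so it lies in $U$. Thus $\{w^j\}$ is bounded, and the restoration terminates.

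Now put $y^k=\Pi(x^k)$. Let $\delta_k=\tau_k$ if iteration $k$ uses Step 4, and $\delta_k=\sqrt nR_k$ otherwise. In both cases $\delta_k\le\sqrt nR_k$, so $\sum_k\delta_k<\infty$. By Lemma 5 and (15) in the first case, and by Lemma 7 in the second,

$$\|y^{k+1}-\hat y\|\le\|y^k-\hat y\|+\delta_k\quad\text{for every solution $\hat y$ of (1)}.\tag{18}$$

Hence $\{y^k\}$ is bounded. So is $\{x^k\}$, since

$$x^k=y^k-F(y^k)+E(x^k).\tag{19}$$

Let $x^*\in S$ be an accumulation point. By (18), $\|y^k-\Pi(x^*)\|$ converges, and its limit must be zero. Then (19) gives $x^k\to x^*$. □

## 6. Superlinear and quadratic convergence

**Theorem 3.** *Let Assumption 1 hold. Suppose that $F$ is monotone on $X$ and $S\ne\emptyset$, or that $S$ has an isolated point. Then Algorithm 1 either stops at a solution or generates a sequence converging to some $x^*\in S$.*

*In the latter case, suppose that (4) and Assumption 2 hold at $x^*$. Then Step 4 is used only finitely often, and*

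$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|),\qquad u_{k+1}=o(u_k).$$

*If Assumption 2 holds with order $\theta$, then*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\theta}),\qquad u_{k+1}=O(u_k^{1+\theta}).$$

*In particular, the convergence is Q-quadratic when $\theta=1$.*

*Proof.* Convergence follows from Theorem 2. Put $h^k=x^k-x^*$ and $J_k=J(u_k,x^k)$. Let $\mathcal K$ be the set of iterations that use Step 4.

We first show that there is a constant $K_0$ with

$$\|h^k\|\le K_0u_k\quad\text{for all large }k\in\mathcal K.\tag{20}$$

If $S=\{x^*\}$, this is (4). In the monotone case, let $k\in\mathcal K$ be large. Let $\hat x$ be a point of $S$ nearest to $x^k$, and put $\hat y=\Pi(\hat x)$. Then $\|y^k-\hat y\|\le\kappa u_k$ by (4). By (16) and (17),

$$\sum_{j\ge k}\delta_j\le\tau_k+2\sqrt nR_{k+1}\le2u_k .$$

Summing (18) gives $\|y^*-\hat y\|\le(\kappa+2)u_k$. Hence $\|y^k-y^*\|\le(2\kappa+2)u_k$. Now (19) and the local Lipschitz continuity of $F$ give (20).

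Next, suppose that $\mathcal K$ is infinite, and fix an integer $\lambda\ge2K_0$. Every value of the counter $\ell$ is then attained and is ended by a restoration. So there are infinitely many $k\in\mathcal K$ with $R_k=\lambda u_k$. For large such $k$,

$$\|h^k\|\le R_k/2,\qquad\|h^k+s^k\|\le(K_0+\sqrt n\lambda)u_k .$$

Lemma 7 and (12) give $J_k(h^k+s^k)=o(u_k)$. By (13), $E(x^k+s^k)=o(u_k)$. The test in Step 3 is therefore passed for large such $k$, contrary to $k\in\mathcal K$. Hence $\mathcal K$ is finite.

For all large $k$ we now have $x^{k+1}=x^k+s^k$ and $R_k=\bar\lambda u_k$ with a fixed $\bar\lambda$. By (16) and the choice of $\gamma$,

$$\|h^k\|\le\sum_{j\ge k}\|s^j\|\le2\sqrt n\,\bar\lambda u_k,\qquad\|h^k+s^k\|=\|h^{k+1}\|\le2\sqrt n\,\gamma R_k=R_k/2.\tag{21}$$

So Lemma 7 applies again, this time through the new iterate. With (12) it gives $\|J_kh^{k+1}\|=u_k\,\omega(u_k)$, and (13) yields

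$$u_{k+1}=\|E(x^*+h^{k+1})\|=u_k\,\omega(u_k).$$

Finally, $\|h^k\|=O(u_k)$ by (21), and $u_k=O(\|h^k\|)$ because $E$ is locally Lipschitz. The stated rates follow. □

For a box, $\Pi$ is piecewise affine, so its directional expansion is locally exact. This gives the following statement in the setting of [22].

**Corollary 1.** *Let $X$ be a box and let Assumption 1(a) hold with $m=n$. Suppose that $S$ has an isolated point, or that $F$ is monotone on $X$ and $S\neq\emptyset$. Then Algorithm 1 stops at a solution or converges to some $x^*\in S$. If (4) holds at $x^*$, the convergence is Q-superlinear. If also $F'$ is Lipschitz near $\Pi(x^*)$, it is Q-quadratic.*

*Remark 2.* Corollary 1 covers the problems for which [22, Theorem 10] gives a rate. The matrix hypotheses there make $F'$ a $P_0$-matrix on the interior of the box, so $F$ is a $P_0$-function [17]. R-regularity implies isolatedness and (4), by [22, Proposition 9] and Clarke's inverse function theorem [4]. The existence of an accumulation point need not be assumed.

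*Remark 3.* In case (a), Assumption 2 concerns only $X$. It holds at every point if $X$ is second order regular [2].

For semidefinite cones the Gaussian integral can be avoided. We identify symmetric matrices with vectors through the Frobenius inner product. The next result is proved in Appendix A.

**Theorem 4.** *Let each $X_i$ be a Euclidean space or a cone of positive semidefinite matrices. Let $F$ be monotone on $X$, with a locally Lipschitz derivative on an open set containing $X$, and let $S\ne\emptyset$. Run Algorithm 1 with $\tilde F=F$, with $p_i(u,x)=x_i$ on the Euclidean blocks, and with the Chen–Harker–Kanzow–Smale function*

$$p_i(u,x)=\tfrac12\big(x_i+(x_i^2+4u^2I)^{1/2}\big)\tag{22}$$

*on the other blocks. Then the algorithm stops at a solution or converges to some $x^*\in S$. If (4) holds at $x^*$, then Step 4 is used only finitely often and the convergence is Q-quadratic.*

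## 7. Two examples

The examples below satisfy the hypotheses of Theorem 3 with $\theta=1$, although no solution is isolated and $E$ is semismooth at no solution. Define $g:\Re\to\Re$ by $g(0)=g'(0)=0$ and

$$g'(t)=t+\tfrac14t^2\sin(1/t),\qquad t\neq0 .$$

For $t\ne0$,

$$g''(t)=1+\tfrac t2\sin(1/t)-\tfrac14\cos(1/t)\in[\tfrac14,\tfrac74].$$

Thus $g$ is convex, $g'$ is Lipschitz, and $g''(t)$ has no limit as $t\downarrow0$.

*Example 1.* Consider the NCP with $X=\Re^2_+$ and $F(y)=(g'(y_1),0)$. Assumption 1(b) holds, and

$$E(x)=\big(g'(\max\{x_1,0\})+\min\{x_1,0\},\ \min\{x_2,0\}\big),\qquad S=\{0\}\times\Re_+ .$$

At every solution, (4) holds with $\kappa=4$ and Assumption 2 holds with order $1$. Strict complementarity fails at every solution. The derivative of $E$ in the direction $(1,0)$ has no limit as $x_1\downarrow0$, so $E$ is not semismooth on $S$.

*Example 2.* Let $X=\operatorname{epi}g\times\Re_+$ and $F\equiv(0,1,0)$. Then Assumption 1(a) holds and $S=\{(0,-1)\}\times\Re_+$. For small $h\in\Re^2$, the projection of $(h_1,-1+h_2)$ onto $\operatorname{epi}g$ is $(t,g(t))$, where $|t|\le\|h\|$ and

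$$h_1=t+g'(t)(g(t)+1-h_2)=2t+O(\|h\|^2).$$

This projection therefore equals $(h_1/2,0)+O(\|h\|^2)$, and the first block of $E$ equals $(h_1/2,h_2)+O(\|h\|^2)$. Hence (4) and Assumption 2 with order $1$ hold at every solution. For $h_2=0$ we have $dh_1/dt=1+g'(t)^2+g''(t)(1+g(t))$, which has no limit as $t\downarrow0$. So neither $\Pi$ nor $E$ is semismooth on $S$.

## 8. Conclusions

Under Assumption 1, the superlinear and quadratic rates of [22] can be obtained on any closed convex set from a local error bound and a directional expansion at the limit point. For monotone problems this point need not be isolated. The smoothing parameter of the fast step is a function of the current iterate. This bears on the question at the end of [22] of whether the parameter must be treated as a free variable.

The results concern Algorithm 1 above, and make no claim about the unmodified method of [22]. The rates count iterations and presuppose exact values of $G$ and $G'$. These have closed forms in Corollary 1 and Theorem 4, but in general they are multidimensional integrals. We give no bound on the work done in the finitely many restorations, and we report no numerical tests. Two cases remain outside the analysis: rates at nonisolated solutions of nonmonotone $P_0$ problems, and nonsmooth mappings $F$ defined only on $X$.

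## Appendix A

*Proof of Theorem 4.* The proofs of Lemmas 2–5 and of Theorems 2 and 3 use $p$ only through its smoothness for $u>0$, Lemma 1, and the estimates (12) and (13). We verify these for (22), with $\omega(u)=O(u)$. We describe one semidefinite block and omit its index. On Euclidean blocks, $\Pi$, $Q$ and the matrix $C(\eta)$ below are the identity.

If $x=V\operatorname{diag}(\mu_j)V^T$ with $V$ orthogonal, then

$$p_x(u,x)d=V\big(\Omega\circ(V^TdV)\big)V^T,\qquad\Omega_{jl}=\frac12\left(1+\frac{\mu_j+\mu_l}{\sqrt{\mu_j^2+4u^2}+\sqrt{\mu_l^2+4u^2}}\right)\in(0,1),\tag{23}$$

where $\circ$ is the entrywise product. The eigenvalues of $p(u,x)-\Pi(x)$ lie in $[0,u]$. So Lemma 1 holds.

The function $p$ is strongly semismooth in $(u,x)$ [29]. Hence $p-y^*-up_u-p_xh=O(u^2)$ at $(u,x^*+h)$ when $\|h\|\le Ku$. Estimate (12) now follows from the identity

$$b-Jh=\big[F(p)-F(y^*)-F'(p)(p-y^*)\big]+(F'(p)-I)\big[p-y^*-up_u-p_xh\big].$$

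To prove (13), choose a basis in which $x^*=\operatorname{diag}(\mu^*_j)$, and let $\beta=\{j:\mu_j^*=0\}$. For $(j,l)\notin\beta\times\beta$, let $\Omega^*_{jl}$ be the value of the formula for $\Omega_{jl}$ at $u=0$, $\mu=\mu^*$. By [28], $\Pi(x^*+d)=y^*+Q(d)+O(\|d\|^2)$. Here $Q(d)_{jl}=\Omega^*_{jl}d_{jl}$ outside $\beta\times\beta$, and $Q(d)_{\beta\beta}$ is the positive semidefinite part of $d_{\beta\beta}$. In particular, $E(x^*+\xi)=P(\xi)+O(\|\xi\|^2)$.

Define the linear map $C(\eta)$ by

$$(C(\eta)d)_{jl}=\Omega^*_{jl}d_{jl}\ \text{ outside }\beta\times\beta,\qquad(C(\eta)d)_{\beta\beta}=p_x(1,\eta_{\beta\beta})d_{\beta\beta},$$

where the last $p$ is (22) for matrices of order $|\beta|$. This map is continuous in $\eta$, symmetric, and lies between $0$ and $I$. We claim that, uniformly for bounded $\eta$,

$$p_x(u,x^*+u\eta)=C(\eta)+O(u).\tag{24}$$

The spectral projectors of separated eigenvalue clusters depend smoothly on the matrix. So there is an orthogonal $W=I+O(u)$ such that $\tilde x=W^T(x^*+u\eta)W$ is block diagonal with respect to the eigenspaces of $x^*$. Since the rows and columns of $x^*$ in $\beta$ vanish, $\tilde x_{\beta\beta}=u\eta_{\beta\beta}+O(u^2)$. By orthogonal equivariance, $p_x(u,x^*+u\eta)=p_x(u,\tilde x)+O(u)$.

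Apply (23) to $\tilde x$ with a block diagonal $V$. For each pair of clusters other than $(\beta,\beta)$, the denominator is bounded away from zero. So $\Omega_{jl}=\Omega^*_{jl}+O(u)$, and $\Omega^*_{jl}$ is constant on that pair. On the $\beta\beta$ block, the map is $p_x(u,\tilde x_{\beta\beta})=p_x(1,\eta_{\beta\beta}+O(u))$. This proves (24).

Consequently $J=\hat J(\eta)+O(u)$, where now $\hat J(\eta):=F'(y^*)C(\eta)+I-C(\eta)$. If $\hat J(\eta)d=0$, monotonicity gives $C(\eta)(I-C(\eta))d=0$, as in Proposition 1. The spectrum of $p_x(1,\eta_{\beta\beta})$ lies in $(0,1)$, so $d_{\beta\beta}=0$. Hence $C(\eta')d=Q(d)$ and $\hat J(\eta')d=P(d)$ for all $\eta'$, and this value is zero.

Thus the matrices $\hat J(\eta)$ have a common kernel on which $P$ vanishes. Estimate (13) follows as in the proof of Theorem 1. □
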